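\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\avr}{\mathsf{AV@R}}
\newcommand{\VaR}{\mathsf{V@R}}

\title{All Nonnegative Solutions of the Robust Optimality Equation for a
Controlled Gaussian Walk, for Almost Every Discount Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a random walk in $\R^d$ with standard Gaussian steps, steered by
controls from a centered Euclidean ball. Its nonnegative, lower semi-continuous
costs have polynomial growth and are evaluated by discounted nesting of a law
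invariant coherent risk measure on $L^1$. The optimal cost is the smallest
nonnegative solution of the stationary optimality equation, and we ask what the
other solutions are. For every such risk measure and almost every discount
factor, they are in order preserving bijection with the finite measures on the
unit sphere. Up to constant factors and a polynomial term, each is an $L^q$
mixture of exponentials, with an explicit exponent $q$. We also find the critical
growth of a terminal cost at which value iteration stops converging to the
optimal cost. For Average Value-at-Risk and for mean-deviation, the results hold
at every discount factor.
\end{abstract}

\section{Introduction}

Composing one step risk mappings gives risk averse control problems that can be
solved by dynamic programming. For bounded discounted costs, the optimality
equation has a single bounded solution \cite{R}. For unbounded costs, uniqueness
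holds in suitable weighted spaces \cite{SSO,BG}. U\u{g}urlu \cite{U} dispenses
with the weight, allows nonnegative lower semi-continuous (l.s.c.) costs, and
describes the optimal cost as the \emph{smallest} solution. One of the examples
in \cite{U} is the scalar regulator $x_{n+1}=x_n+a_n+\xi_n$ with $|a_n|\le C$,
quadratic costs and Average Value-at-Risk. This suggests a question: what are the
other solutions? It matters for computation, since value iteration from a badly
chosen terminal cost can converge to one of them.

Under the expectation, \cite{W,YB} give classes of functions in which the optimal
cost is the only solution, but they do not describe the solutions outside these
classes. If there is also no control, the equation is linear, and the theorem of
Choquet and Deny \cite{CD,D} answers the question: one adds a mixture of
exponentials to the smallest solution. That theorem rests on superposition, which
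is lost once we minimize over controls and maximize over a set of densities.

Some nonlinear analogues are known. Deterministic control has a max-plus Martin
boundary \cite{AGW}. Entire solutions of the Fisher--KPP equation are related to
measures in \cite{HN,GWZ}, where the equation linearized at zero is available.
The work closest to ours is that of Monneau, Roquejoffre and Roussier-Michon
\cite{MRR} on travelling graphs of forced mean curvature motion. A Hopf--Cole
transform gives them a subsolution for each measure on the sphere. They construct
solutions at bounded distance from it for finitely supported measures and for
certain measures on the circle. We borrow their idea of comparing with a
transformed linear equation. Their results are existence theorems for a smooth
local equation, whereas we need to account for every solution of a nonlocal
min--max equation.

In this paper, we answer the question in every dimension, for standard Gaussian
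noise, controls $|a|\le C$ and costs of polynomial growth. We need one regularity
condition on a scalar function. It holds for almost every discount factor,
whatever the law invariant coherent risk measure on $L^1$. Under this condition,
superposition survives with a new exponent. The solutions correspond to the finite
measures $\mu$ on the sphere, and up to constant factors and a polynomial term
they equal
\[
\Big(\int e^{q\lambda\theta\cdot x}\,d\mu(\theta)\Big)^{1/q}.
\]
The numbers $\lambda$ and $q$ are explicit, and $q$ can lie on either side of
$1$. We know of no earlier classification for this equation. The proof needs
neither differentiability of the risk measure nor convexity of the Bellman
operator. Law invariance replaces the first, and a sharp Harnack inequality
replaces the second.

Section 2 sets up the model and collects the facts we use. Section 3 states the
classification. Section 4 proves it and applies it to value iteration. Section 5
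works out the two risk measures used in the examples of \cite{U}.

\section{Theoretical Background}

\subsection{Coherent Risk Measures}

Let $\rho:L^1\to\R$ be a law invariant coherent risk measure on an atomless
probability space. Thus $\rho$ is monotone, subadditive and positively
homogeneous, and $\rho(Z+t)=\rho(Z)+t$ for $t\in\R$. Such a functional is
continuous and subdifferentiable \cite{RS}. Its Kusuoka representation
\cite{K,S} can therefore be written as
\begin{equation}\label{kus}
\rho(Z)=\max_{\sigma\in\Sigma}\int_0^1\sigma(\alpha)\VaR_\alpha(Z)\,d\alpha ,
\end{equation}
where $\VaR_\alpha$ is the left quantile and $\Sigma$ is a set of nondecreasing
probability densities on $(0,1)$ with a common bound $L$. We set $\rho(Z)=\infty$
if $Z\ge0$ is not integrable. From \eqref{kus},
\begin{equation}\label{lip}
\E Z\le\rho(Z)\le L\,\E Z\quad(Z\ge0),\qquad
|\rho(Z)-\rho(Z')|\le L\,\E|Z-Z'|.
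\end{equation}
In fact $\rho$ is $L$-Lipschitz for the Wasserstein distance between laws. Hence,
if $X,X'$ have densities $\varphi,\varphi'$ and $f(X),f(X')$ are integrable,
Kantorovich duality gives
\begin{equation}\label{dens}
|\rho(f(X))-\rho(f(X'))|\le L\int|f|\,|\varphi-\varphi'| .
\end{equation}

\begin{lemma}\label{strict}
If $0\le Z\le Z'$ and $\rho(Z)=\rho(Z')<\infty$, then $Z'\le Z+t$ a.s.\ for some
constant $t$.
\end{lemma}

\begin{proof}
A maximizer $\sigma$ for $Z$ is positive near $1$, so the quantiles of $Z$ and
$Z'$ agree on some interval $[\alpha,1)$. Put $t=\VaR_\alpha(Z)$. The variables
$\max(Z,t)\le\max(Z',t)$ have the same law, so they are a.s.\ equal.
\end{proof}

\subsection{Controlled Markov Chain Framework}

Fix $d\ge1$, $C\ge0$ and $0<\gamma<1$. The state in $\R^d$ moves by
\[
x_{n+1}=x_n+a_n+\xi_n,\qquad |a_n|\le C,
\]
where $|\cdot|$ is the Euclidean norm and $\xi,\xi_0,\xi_1,\dots$ are independent
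standard Gaussian vectors. The cost $c$ is l.s.c., and
$0\le c(x,a)\le K(1+|x|)^\ell$ for some $\ell\ge0$. Throughout, $K$ and the
constants in $O(\cdot)$ depend only on $d,C,\gamma,\rho,c$, and $K$ may change
from line to line. Let $\rho_n$ be $\rho$ applied to the conditional law given
the history at time $n$. The optimal cost over deterministic Markov policies is
\[
V^*(x_0)=\inf\lim_{N\to\infty}\Big(c(x_0,a_0)+\gamma\rho_0\big(c(x_1,a_1)+\dots
+\gamma\rho_{N-1}(c(x_N,a_N))\big)\Big).
\]
For Borel $f\ge0$, define
\begin{align*}
Tf(x)&=\min_{|a|\le C}\big\{c(x,a)+\gamma\rho(f(x+a+\xi))\big\},\\
T_0f(x)&=\min_{|a|\le C}\gamma\rho(f(x+a+\xi)).
\end{align*}
By \eqref{dens} and truncation, $y\mapsto\rho(f(y+\xi))$ is l.s.c. So the minima
are attained, and $Tf,T_0f$ are l.s.c.

Both operators are monotone, and adding a constant $t$ to $f$ adds $\gamma t$ to
the image. By \eqref{lip}, both preserve pointwise convergence of sequences
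dominated by a function of exponential growth. The operator $T_0$ is positively
homogeneous and commutes with translations. Iterating it gives the comparison
principle
\begin{equation}\label{comp}
f\le T_0f,\quad T_0g\le g,\quad \sup(f-g)<\infty
\qquad\Longrightarrow\qquad f\le g .
\end{equation}

\subsection{An Auxiliary Linear Equation}

Let $\Sp$ be the unit sphere with surface measure $d\theta$ (counting measure if
$d=1$), and let $b>0$. The equation
\begin{equation}\label{helm}
\Delta w=b^2w
\end{equation}
obeys the maximum principle: two solutions that are ordered on a sphere are
ordered inside it. Its nonnegative solutions on $\R^d$ are exactly the functions
\[
w_\mu(x)=\int_{\Sp}e^{b\theta\cdot x}\,d\mu(\theta),
\]
where $\mu$ is a finite nonnegative measure, determined by the solution
\cite{CL}. In particular, $w_\mu\le w_\nu$ if and only if $\mu\le\nu$. By
Laplace's method,
\begin{equation}\label{I}
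I(x):=\int_\Sp e^{b\theta\cdot x}d\theta
\sim\Big(\frac{2\pi}{b|x|}\Big)^{(d-1)/2}e^{b|x|}\qquad(|x|\to\infty).
\end{equation}
Let $G(|x|)>0$ be the decaying fundamental solution of $b^2-\Delta$. The standard
asymptotics of modified Bessel functions give, as $s\to\infty$,
\begin{equation}\label{G}
2b\,G(s)=\Big(\frac b{2\pi s}\Big)^{(d-1)/2}e^{-bs}\big(1+O(1/s)\big),
\end{equation}
and the $j$th derivative of $\log G(s)+bs$ is $O(s^{-j})$ for $j=1,2,3$.

\section{Main Problem}

By a \emph{solution} we mean a Borel function $v:\R^d\to[0,\infty)$ with $v=Tv$
everywhere. No growth or continuity condition is imposed. Our problem is to find
all solutions.

For a standard normal variable $\zeta$ and $t\ge0$, put
\[
H(t)=\log\gamma+\log\rho(e^{t\zeta})-Ct .
\]
By law invariance,
\begin{equation}\label{exp}
T_0\,e^{p\cdot x}=e^{H(|p|)}e^{p\cdot x}\qquad(p\in\R^d).
\end{equation}
The function $H$ is convex by \eqref{kus}. Also $H(0)<0$ and
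$H(t)\ge\log\gamma+t^2/2-Ct$. So $H$ has exactly one zero $\lambda>0$, and its
left derivative there is positive. We set
\begin{gather*}
b=H'(\lambda-),\qquad q=b/\lambda,\\
g_\mu(x)=\Big(\int_\Sp e^{q\lambda\theta\cdot x}d\mu(\theta)\Big)^{1/q},\qquad
\Gamma(x)=(1+|x|)^{-\frac{d-1}{2q}}e^{\lambda|x|}.
\end{gather*}

\begin{assumption}\label{ass}
$H(\lambda-s)=-bs+O(s^2)$ as $s\downarrow0$.
\end{assumption}

\begin{remark}\rm
For every $\rho$ and $C$, Assumption \ref{ass} holds for Lebesgue almost every
$\gamma$. Indeed, the convex function $\log\rho(e^{t\zeta})$ has a second order
expansion outside a null set. The map
$\lambda\mapsto\gamma=e^{C\lambda}/\rho(e^{\lambda\zeta})$ is locally Lipschitz,
so it preserves null sets. If $\Sigma$ in \eqref{kus} is finite, the assumption
holds for every $\gamma$, because $H$ is then a maximum of finitely many analytic
functions.
\end{remark}

\begin{theorem}\label{main}
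In the model of Section 2.2, let Assumption \ref{ass} hold. There is a bijection
$\mu\mapsto v_\mu$ from the finite nonnegative measures on $\Sp$ onto the set of
solutions, with the following properties.
\begin{itemize}
\item[(a)] $v_0=V^*$, and $v_\mu\le v_\nu$ if and only if $\mu\le\nu$.
\item[(b)] With one constant $K$ for all $\mu$ and $x$,
\[
K^{-1}g_\mu(x)\le v_\mu(x)\le Kg_\mu(x)+K(1+|x|)^\ell .
\]
\item[(c)] $v_\mu$ is the only solution $v$ such that $v-g_\mu=o(g_\mu+\Gamma)$
as $|x|\to\infty$.
\end{itemize}
\end{theorem}

The proof uses the Gaussian law and the rotational symmetry of the control set.
We make no claim for other noises, other control sets, or discount factors at
which Assumption \ref{ass} fails.

\section{Proof of Main Result}

Call a Borel function $h:\R^d\to[0,\infty)$ \emph{harmonic} if $h=T_0h$. Let $\N$
be the set of harmonic functions with $h(0)=1$. By \eqref{exp}, it contains
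$e^{\lambda\theta\cdot x}$ for $\theta\in\Sp$. We first reduce the problem to
harmonic functions. We then show that $h^q$ is close, far from the origin, to a
solution of \eqref{helm}.

\begin{lemma}\label{red}
The maps $h\mapsto v=\lim T^nh$ and $v\mapsto h=\lim T_0^nv$ are mutually inverse,
order preserving bijections between harmonic functions and solutions. They satisfy
$h\le v\le h+K(1+|x|)^\ell$, and $h=0$ corresponds to $V^*$.
\end{lemma}

\begin{proof}
Let $B(x)=(m+|x|)^\ell$, so that $B(x+z)\le(1+|z|/m)^\ell B(x)$. For large $m$,
there is $\bar\gamma<1$ with $\gamma\rho(B(x+a+\xi))\le\bar\gamma B(x)$ for all
$x$ and $|a|\le C$. Hence $f\le g+tB$ with $t\ge0$ implies
$Tf\le Tg+\bar\gamma tB$, and likewise for $T_0$. Also $T_0f\le Tf\le T_0f+KB$.

Divide the finite nonnegative Borel functions into classes on which the distance
$\sup|f-g|/B$ is finite. Each class is complete. If a class contains a fixed point
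of either operator, both operators map it into itself and are contractions. It
then contains exactly one fixed point of each. This gives the bijections and the
bounds.

Finally, let $v=\lim T^n0$. Every policy costs at least $T^n0$ for each $n$. A
stationary policy that measurably selects a minimizer in $Tv$ costs at most $v$.
So $v=V^*$.
\end{proof}

Part (c) of the next lemma adapts the translation argument of Choquet and Deny.

\begin{lemma}\label{har}
\begin{itemize}
\item[(a)] Nonzero harmonic functions are positive and continuous, and $\N$ is
compact under locally uniform convergence.
\item[(b)] Harmonic functions $h\le h'$ that agree at one point are equal.
\item[(c)] If $h\ne0$ is harmonic, then $\log h$ is $\lambda$-Lipschitz.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $h\neq0$ be harmonic and $f(x)=\E h(x+\xi)$. By \eqref{lip},
\begin{equation}\label{hf}
\gamma\inf_{|a|\le C}f(x+a)\le h(x)\le Lf(x).
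\end{equation}
So $h$ does not vanish a.e., and $f>0$. The function $f(x)e^{|x|^2/2}$ is the
Laplace transform of a positive measure, hence log-convex. It is finite somewhere
in each closed ball of radius $C$, so it is finite and smooth everywhere. With
$p=\nabla\log f(x)$, we get $f(x+z)\ge f(x)e^{p\cdot z-|z|^2/2}$. Combining this
with \eqref{hf} at $x+\xi$ gives
\[
1\ge\gamma\,\E\exp\big(p\cdot\xi-C|p|-(|\xi|+C)^2/2\big).
\]
The right side tends to infinity with $|p|$, so $|p|\le K$. By \eqref{hf}, $h>0$
and $h(x+z)\le Ke^{K|z|}h(x)$. Now \eqref{dens} gives
$|h(x)-h(y)|\le Kh(x)|x-y|$ for $|x-y|\le1$. Compactness follows from the
Arzel\`a--Ascoli theorem and dominated convergence.

(b) Suppose $h(x)=h'(x)$, and let $a$ attain $T_0h'(x)$. Then
\[
h(x)\le\gamma\rho(h(x+a+\xi))\le\gamma\rho(h'(x+a+\xi))=h(x).
\]
By Lemma \ref{strict} and continuity, $h'-h$ is bounded. Now apply \eqref{comp}.

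(c) Fix $s>0$ and an orthonormal basis $e_1,\dots,e_d$. Put $\N_0=\N$. Let $\N_i$
be the set of maximizers of $h(se_i)$ over $\N_{i-1}$, and write the maximum as
$e^{sp_i}$. Suppose $\N_{i-1}$ is nonempty, compact and stable under the maps
$h\mapsto h(x+\cdot)/h(x)$. Then its members satisfy
$h(\cdot+se_i)\le e^{sp_i}h$. By (b), $\N_i$ consists of those for which equality
holds everywhere. So $\N_i$ has the same three properties.

Take $h\in\N_d$ and $p=\sum p_ie_i$. The function $h(x)e^{-p\cdot x}$ is periodic,
so it lies between two positive constants. Applying $T_0^n$ and \eqref{exp} shows
that $H(|p|)=0$. Hence $p_1\le\lambda$. Since $s$ and $e_1$ were arbitrary, (c)
follows.
\end{proof}

\begin{lemma}\label{sup}
There is $s\in(0,1)$ such that, for every finite measure $\nu\ge0$ on $\Sp$, the
function $f(x)=(\int e^{s\lambda\theta\cdot x}d\nu)^{1/s}$ satisfies $T_0f\le f$.
\end{lemma}

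\begin{proof}
After translating and scaling, it suffices to treat $x=0$ and a probability
measure $\nu$. Let $p=\lambda\int\theta\,d\nu$ and
$\tau=\int|\lambda\theta-p|^2d\nu=\lambda^2-|p|^2$. The inequality
$e^y\le1+y+y^2e^{|y|}$ gives
$\log f(z)-p\cdot z\le s\tau|z|^2e^{2\lambda|z|}$. As $f(z)\le e^{\lambda|z|}$,
\[
f(z)\le e^{p\cdot z}+s\tau|z|^2e^{3\lambda|z|}.
\]
Therefore $T_0f(0)\le e^{H(|p|)}+Ks\tau$. By convexity of $e^H$,
\[
e^{H(|p|)}\le1-(1-\gamma)(1-|p|/\lambda)\le1-(1-\gamma)\tau/(2\lambda^2).
\]
So any sufficiently small $s$ works.
\end{proof}

Next we compare $T_0$ with the differential operator
\[
QV=\tfrac12\Delta V+\tfrac q2\big(|\nabla V|^2-\lambda^2\big).
\]
For $w>0$, we have $Q(q^{-1}\log w)=0$ exactly when $w$ solves \eqref{helm}. We
use test functions, as in the theory of monotone schemes \cite{BS}.

\begin{definition}\rm
A $C^3$ function $V$ is \emph{$\eta$-flat} at a point, in the direction
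$\omega\in\Sp$, if at that point
\begin{gather*}
|\nabla V-\lambda\omega|\le\eta,\qquad
|\omega\cdot\nabla V-\lambda|\le\eta^2,\qquad |D^2V|\le\eta^2,\\
|(D^2V)\omega|\le\eta^3,\qquad |D^3V|\le\eta^3 .
\end{gather*}
\end{definition}

\begin{lemma}\label{test}
Let $h\in\N$, let $\eta>0$ be small, and let $V$ be $\eta$-flat at each point of
the ball of radius $\log(1/\eta)$ about $x$. If $\log h-V$ attains its maximum
over this ball at $x$, then $QV(x)\ge-K\eta^3$. If it attains its minimum at $x$,
then $QV(x)\le K\eta^3$.
\end{lemma}

\begin{proof}
Let $p=\nabla V(x)$. In both cases $|p|\le\lambda$, by Lemma \ref{har}(c).
Flatness gives $|p|=\lambda+O(\eta^2)$. Let $\Pi$ be the orthogonal projection
onto $p^\perp$, and put $M=\Pi D^2V(x)\Pi$. Since $p/|p|=\omega+O(\eta)$, we have
$M=D^2V(x)+O(\eta^3)$. Set $F(z)=\exp(p\cdot z+\frac12z\cdot Mz)$. In the case of
a maximum,
\[
h(x+z)/h(x)\le F(z)+K\eta^3e^{K|z|+|z|^2/4}\qquad(z\in\R^d).
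\]
Inside the ball this is Taylor's formula. Outside it follows from Lemma
\ref{har}(c) and $1\le\eta^3e^{3|z|}$. Hence $1\le T_0F(0)+K\eta^3$. In the case
of a minimum, the same reasoning gives $1\ge T_0F(0)-K\eta^3$.

It remains to compute $T_0F(0)$. For $|a|\le C$, let
$Y=\frac12(a+\xi)\cdot M(a+\xi)$ and $Y_0=Y-\E Y$. Then $Y_0$ is independent of
$p\cdot\xi$, and $|Y_0|\le K\eta^2(1+|\xi|^2)$. Let $\varphi$ be the density of
$p\cdot\xi$. The density of $p\cdot\xi+Y_0$ is $\E\varphi(\cdot-Y_0)$. Since
$\E Y_0=0$, Taylor's formula gives
\[
\int e^t\,|\E\varphi(t-Y_0)-\varphi(t)|\,dt
\le\E\big[Y_0^2e^{|Y_0|}\big]\int e^t|\varphi''(t)|\,dt=O(\eta^4).
\]
By \eqref{dens}, uniformly in $a$,
\[
\log\rho(F(a+\xi))=\log\rho(e^{|p|\zeta})+p\cdot a+\tfrac12a\cdot Ma
+\tfrac12\operatorname{tr}M+O(\eta^4).
\]
If $C>0$, then $p\cdot a\ge-C|p|+|p||\Pi a|^2/(2C)$, while
$|a\cdot Ma|\le\eta^2|\Pi a|^2$. So for small $\eta$ the minimum of
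$p\cdot a+\frac12a\cdot Ma$ is $-C|p|$. This also holds if $C=0$. Using Assumption
\ref{ass}, we conclude that
\[
\log T_0F(0)=H(|p|)+\tfrac12\Delta V(x)+O(\eta^3)=QV(x)+O(\eta^3).\qedhere
\]
\end{proof}

The next lemma is the central estimate. We do not know that $h$ varies slowly
along a large sphere, so we cannot match it there with a flat function. Instead we
move its values slightly outward to build an upper barrier, and slightly inward to
build a lower one. The exact constant in Lemma \ref{har}(c) makes both moves
almost free.

\begin{lemma}\label{shell}
There is $R_0$ with the following property. For $h\in\N$ and $R\ge R_0$, there is
a positive solution $w$ of \eqref{helm} on a neighborhood of $\{|x|\le R/2\}$ such
that
\[
|h^q-w|\le KR^{-0.03}\,w+Ke^{b|x|-R^{0.01}}\qquad\text{for }R/4\le|x|\le R/2 .
\]
\end{lemma}

\begin{proof}
Write $x=r\omega$ with $\omega\in\Sp$. Put $u=\log h$ and $\eta=R^{-0.36}$, and
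take $R$ large.

\emph{Step 1: two solutions of the linear equation.} Define
\[
m_-(\theta)=e^{-bR}h(R\theta)^q\le1,\qquad m_+=m_-+e^{-R^{0.01}},\qquad
P_\pm=R\pm R^{0.9}.
\]
We omit the sign in statements that hold for both choices. The function
\[
w(x)=2bP^{d-1}e^{bP}\int_\Sp G(|x-P\theta|)\,m(\theta)\,d\theta
\]
solves \eqref{helm} for $r<P$. Put $U=q^{-1}\log w$ and $D=P-r$. We work on the
shell $\Omega=\{r\ge R/8,\ D\ge R^{0.8}\}$. Its \emph{inner collar} is the part
with $r\le R/7$, and its \emph{outer collar} is the part with $D\le2R^{0.8}$.

For $x\in\Omega$, write $|x-P\theta|=D+\delta$. Then $\delta\ge0$ and
\begin{equation}\label{geom}
2D\delta+\delta^2=Pr|\theta-\omega|^2 .
\end{equation}
By \eqref{G}, $w(x)=e^{br}\int Jm\,d\theta$, where
\begin{equation}\label{J}
J=P^{d-1}\Big(\frac b{2\pi(D+\delta)}\Big)^{(d-1)/2}e^{-b\delta}
\big(1+O(R^{-0.8})\big).
\end{equation}
Call $\theta$ \emph{near} if $\delta\le R^{0.06}$, and \emph{far} otherwise. For
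far $\theta$, $J\le e^{-bR^{0.06}/2}$. For near $\theta$, \eqref{geom} gives
$\delta=Pr|\theta-\omega|^2/(2D)+O(R^{-0.68})$. So on the near set, $J$ is
approximately a Gaussian kernel with variance $D/(bPr)=O(1/R)$. Integrating it,
\begin{equation}\label{mass}
\int_{\rm near}J\,d\theta=(P/r)^{(d-1)/2}\big(1+O(R^{-1/2})\big).
\end{equation}
This equals $1+O(R^{-0.2})$ on the outer collar. It also shows that
\begin{equation}\label{Ub}
U_-\le\lambda r+K\ \text{ on }\Omega_-,\qquad
U_+\ge\lambda r-KR^{0.01}\ \text{ on }\Omega_+ .
\end{equation}
On the outer collar $|R-r|\ge R^{0.9}/2$. There, for near $\theta$, \eqref{geom}
gives
\begin{equation}\label{exc}
|x-R\theta|\le|R-r|+\frac{Rr|\theta-\omega|^2}{2|R-r|}\le|R-r|+KR^{-0.04}.
\end{equation}

\emph{Step 2: flatness.} Call $x\in\Omega$ \emph{good} if
$w(x)\ge e^{br-R^{0.05}}$. We claim that $U$ is $KR^{-0.37}$-flat in the direction
$\omega$ at good points.

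Let $\psi_\theta(x)=\log G(|x-P\theta|)$, and let $n$ be the unit vector from $x$
to $P\theta$. The derivative bounds stated after \eqref{G} give
\begin{gather*}
\nabla\psi_\theta=bn+O(D^{-1}),\qquad D^3\psi_\theta=O(D^{-2}),\\
D^2\psi_\theta=-\frac{b\,(\mathrm{Id}-nn^{\top})}{D+\delta}+O(D^{-2}).
\end{gather*}
For near $\theta$, \eqref{geom} gives
$|n-\omega|\le2P|\theta-\omega|/D\le KR^{-0.37}$. Also
$1-n\cdot\omega=|n-\omega|^2/2$. So $\psi_\theta/q$ has the claimed flatness.

Let $\langle\cdot\rangle$ and $\operatorname{Cov}$ refer to the probability
measure proportional to $Jm\,d\theta$. Then
\[
\nabla\log w=\langle\nabla\psi\rangle,\qquad
D^2\log w=\langle D^2\psi\rangle+\operatorname{Cov}(\nabla\psi,\nabla\psi).
\]
The third derivative is the sum of $\langle D^3\psi\rangle$, three covariances of
$D^2\psi$ with $\nabla\psi$, and the third central moment of $\nabla\psi$. At a
good point, the far set has probability smaller than any power of $1/R$, and the
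derivatives of $\psi_\theta$ are bounded on it. The five flatness bounds follow.
For the fourth, note that on the near set $\nabla\psi$ varies by $O(R^{-0.37})$
and $\omega\cdot\nabla\psi$ by $O(R^{-0.74})$.

We will perturb $U$ by the radial function
\[
\chi(r)=R^{-0.03}(3-r/R)+R^{0.03}(1/4-r/R)_+^4 .
\]
On $\Omega$ we have $\chi\ge R^{-0.03}$ and $\chi'\le-R^{-1.03}$, and the
derivatives of $\chi(|x|)$ of order $j=1,2,3$ are $O(R^{0.03-j})$. On the inner
collar $\chi\ge R^{0.03}/K$. If $V$ is $KR^{-0.37}$-flat in the direction
$\omega$, then $V\pm\chi$ is $\eta$-flat and
\begin{equation}\label{Qchi}
Q(V\pm\chi)=QV\pm b\chi'+O(\eta^4).
\end{equation}

\emph{Step 3: $u\le U_++\chi$ on $\Omega_+$.} Suppose that $u-U_+-\chi$ has a
positive maximum at $x$. By \eqref{Ub} and $u\le\lambda r$, the point $x$ is not
in the inner collar.

On the outer collar $r>R$. Lemma \ref{har}(c) and \eqref{exc} give
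$h^q\le(1+KR^{-0.04})e^{br}m_-(\theta)$ there, for each near $\theta$. Integrating
against $J$ gives $u\le U_++KR^{-0.04}$. So $x$ is not in the outer collar either.

Thus the ball of radius $\log(1/\eta)$ about $x$ lies in $\Omega_+$, all of whose
points are good by \eqref{Ub}. Lemma \ref{test} gives
$Q(U_++\chi)(x)\ge-KR^{-1.08}$. But $QU_+=0$, so \eqref{Qchi} gives
$Q(U_++\chi)(x)\le-bR^{-1.03}/2$, a contradiction.

\emph{Step 4: a lower bound on $\Omega_-$.} Let $\epsilon=R^{-0.04}$ and
$\tilde U=U_-+\epsilon(U_--\lambda r)$. We claim that $u\ge\tilde U-\chi$. The
extra term in $\tilde U$ will keep the contact point inside the good set.

Since $|x-R\theta|\le R-r+\delta$, Lemma \ref{har}(c) gives
$h(x)^q\ge e^{br}e^{-b\delta}m_-(\theta)$ for every $\theta$. With \eqref{J}, this
yields $U_-\le u+K\log R$. Suppose that $\tilde U-\chi-u$ has a positive maximum
at $x$. At that point,
\[
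\chi+\epsilon(\lambda r-U_-)\le K\log R .
\]
By \eqref{Ub}, $x$ is not in the inner collar. Moreover,
$U_-(x)\ge\lambda r-KR^{0.04}\log R$, so $x$ is good.

Suppose $x$ lies in the outer collar, where now $r<R$. Lemma \ref{har}(c) and
\eqref{exc} give $e^{br}m_-(\theta)\le(1+KR^{-0.04})h(x)^q$ for near $\theta$. The
far set is negligible because $x$ is good. So $U_-\le u+KR^{-0.04}$ at $x$. By
\eqref{Ub}, $\tilde U-\chi-u\le KR^{-0.04}-R^{-0.03}<0$ at $x$, which is
impossible.

Hence the ball of radius $\log(1/\eta)$ about $x$ lies in $\Omega_-$. Its points
are good, by the bound on $U_-(x)$ and because $|\nabla U_-|\le K$. On this ball,
$U_-$ and $\lambda r$ are $KR^{-0.37}$-flat in the radial direction, and so is
$\tilde U$. Lemma \ref{test} gives $Q(\tilde U-\chi)(x)\le KR^{-1.08}$.

On the other hand, $Q$ is a convex operator, $QU_-=0$, and
$U_-=(\tilde U+\epsilon\lambda r)/(1+\epsilon)$. Therefore
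\[
Q\tilde U\ge-\epsilon\,Q(\lambda r)=-\epsilon\lambda(d-1)/(2r)\ge-KR^{-1.04}.
\]
By \eqref{Qchi}, $Q(\tilde U-\chi)(x)\ge bR^{-1.03}/2$, a contradiction.

\emph{Step 5: conclusion.} Let $R/4\le r\le R/2$, so that $\chi\le3R^{-0.03}$. By
\eqref{geom}, $\delta=Pr|\theta-\omega|^2/(D+|x-P\theta|)$, and hence
$\delta_+=\delta_-(1+O(R^{-0.1}))$. So $J_+=J_-(1+O(R^{-0.04}))$ where
$\delta_-\le R^{0.06}$, and $J_+\le e^{-bR^{0.06}/2}$ elsewhere. Step 3 now gives
\[
h^q\le(1+KR^{-0.03})w_-+Ke^{br-R^{0.01}}.
\]
Step 4 gives $h^q\ge(1-KR^{-0.03})\,w_-\,(w_-e^{-br})^\epsilon$. If
$w_-\ge e^{br-R^{0.01}}$, the last factor is at least $e^{-R^{-0.03}}$. Otherwise
the required lower bound follows from $h\ge0$. So $w=w_-$ has the stated property.
\end{proof}

\begin{lemma}\label{W}
For each harmonic $h$ there is a unique nonnegative solution $W_h$ of \eqref{helm}
on $\R^d$ such that
\begin{equation}\label{char}
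h^q-W_h=o(W_h+I)\qquad(|x|\to\infty).
\end{equation}
The map $h\mapsto W_h$ is order preserving and continuous under locally uniform
convergence. It commutes with translations, $W_{th}=t^qW_h$ for $t\ge0$, and
\begin{equation}\label{two}
K^{-1}h^q\le W_h\le Kh^q\qquad\text{on }\R^d .
\end{equation}
\end{lemma}

\begin{proof}
Suppose $h\le h'$ satisfy \eqref{char} with $w$ and $w'$. For each $\epsilon>0$ we
have $w\le(1+\epsilon)w'+\epsilon I$ on large spheres, hence everywhere. This
proves uniqueness and monotonicity. Condition \eqref{char} is preserved by scaling
and, in view of \eqref{I}, by translation. So it suffices to construct $W_h$ for
$h\in\N$.

Let $w_j$ be given by Lemma \ref{shell} with $R=2^j$, and fix $A\ge1$. Both $w_j$
and $w_{j+1}$ approximate $h^q$ on the sphere $|x|=2^{j-1}$. For large $j$, this
gives
\[
|w_{j+1}-w_j|\le K2^{-0.03j}w_j+K_A2^{-Aj}I
\]
on that sphere, where $K_A$ may also depend on $A$. By the maximum principle, the
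same holds inside. The coefficients are summable. So $w_j$ converges locally
uniformly to a solution $W_h\ge0$ of \eqref{helm}, and $|W_h-w_j|$ obeys a bound
of the same form for $|x|\le2^{j-1}$. Using Lemma \ref{shell} again,
\begin{equation}\label{rate}
|h^q-W_h|\le K|x|^{-0.03}W_h+K_A|x|^{-A}I\qquad(|x|\ge K),
\end{equation}
uniformly in $h\in\N$. This proves \eqref{char}.

Let $h_n\to h$ in $\N$ and $\epsilon>0$. On any sufficiently large fixed sphere,
\eqref{rate} gives $|W_{h_n}-W_h|\le\epsilon(W_h+I)$ for large $n$. The same then
holds inside, so the map is continuous on $\N$.

Suppose that $W_h(0)=0$ for some $h\in\N$. Then $W_h=0$, and \eqref{rate} shows
that $he^{-\lambda|x|}$ decays faster than every power of $|x|$. Let $f$ be the
function of Lemma \ref{sup} for $d\nu=d\theta$. By \eqref{I} with $s\lambda$ in
place of $b$, we have $h=o(f)$. So \eqref{comp} gives $h\le\epsilon f$ for every
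$\epsilon>0$, contradicting $h(0)=1$.

By compactness, $K^{-1}\le W_h(0)\le K$ on $\N$. Applying this to
$h(x+\cdot)/h(x)$ proves \eqref{two}. Continuity on all harmonic functions follows
by scaling and \eqref{two}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Define the measure $\mu_h$ by $W_h=w_{\mu_h}$. By Lemma \ref{W}, $h\le h'$ implies
$\mu_h\le\mu_{h'}$.

Conversely, let $\mu_h\le\mu_{h'}$ and $h\ne0$. By \eqref{two}, $t=\sup h/h'$ is
finite. Choose $x_n$ with $h(x_n)/h'(x_n)\to t$. Along a subsequence,
$h(x_n+\cdot)/h(x_n)\to k$ and $h'(x_n+\cdot)/h'(x_n)\to k'$ in $\N$, and
$k\le k'$. Lemma \ref{har}(b) gives $k=k'$. By Lemma \ref{W},
\[
1\ge\frac{W_h(x_n)}{W_{h'}(x_n)}\longrightarrow t^q\,\frac{W_k(0)}{W_{k'}(0)}=t^q .
\]
Hence $h\le h'$. In particular, $h\mapsto\mu_h$ is injective.

For surjectivity, first let $\mu=\sum_im_i\delta_{\theta_i}$ be a finite sum, with
distinct $\theta_i$ and $m_i>0$. Put
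$f_i=m_i^{1/q}e^{\lambda\theta_i\cdot x}$ and $f=\max_if_i$. Then $f\le T_0f$. By
Lemma \ref{sup}, $T_0^nf$ increases to a harmonic function $h$ with
\[
\max_if_i\le h\le\Big(\sum_if_i^s\Big)^{1/s}.
\]
By \eqref{two}, $W_h$ is at most a multiple of $w_\mu$, so $\mu_h$ is carried by
the points $\theta_i$. Also $e^{-br}h(r\theta_i)^q\to m_i$ as $r\to\infty$. Hence
\eqref{char} gives $\mu_h=\mu$.

A general $\mu$ is a weak limit of such measures $\mu_n=\mu_{h_n}$. By
\eqref{two}, the numbers $h_n(0)$ are bounded. So a subsequence of $h_n$ converges
to a harmonic function $h$, and $W_h=w_\mu$ by continuity.

Let $v_\mu$ be the solution that Lemma \ref{red} assigns to the harmonic function
$h$ with $\mu_h=\mu$. Part (a) now follows from that lemma, and part (b) from that
lemma and \eqref{two}. Powers are uniformly continuous on bounded subsets of
$[0,\infty)$, so by \eqref{I} the relation $h^q-w_\mu=o(w_\mu+I)$ is equivalent to
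$h-g_\mu=o(g_\mu+\Gamma)$. Every solution differs from its harmonic function by
$o(\Gamma)$. This proves (c).
\end{proof}

\subsection{The Critical Growth for Value Iteration}

For $t\ge0$, let $v^t$ be the solution whose measure is
$t^q(b/2\pi)^{(d-1)/2}d\theta$. By \eqref{I} and Theorem \ref{main}(c), it is the
only solution with $v^t/\Gamma\to t$ at infinity. In particular, $V^*$ is the only
solution that is $o(\Gamma)$, while infinitely many are $O(\Gamma)$.

\begin{theorem}\label{vi}
Under the hypotheses of Theorem \ref{main}, let $f\ge0$ be a locally bounded Borel
function with $f/\Gamma\to t\in[0,\infty)$ at infinity. Then $T^nf\to v^t$
pointwise. The limit is $V^*$ if and only if $t=0$.
\end{theorem}

\begin{proof}
For $t'>t$, the difference $f-v^{t'}$ is bounded above, so
$\limsup T^nf\le v^{t'}$. Similarly, $\liminf T^nf\ge v^{t'}$ for $0\le t'<t$. If
$t=0$, we use $T^nf\ge T^n0\to V^*$ instead. The monotone limits of $v^{t'}$ as
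$t'\to t$ from either side are solutions, by dominated convergence. They equal
$v^t$ by Theorem \ref{main}(a).
\end{proof}

\section{Applications}

Let $\Phi$ be the standard normal distribution function. In both examples $H$ is
analytic, so Theorems \ref{main} and \ref{vi} hold for every $\gamma\in(0,1)$ and
every $C\ge0$.

\subsection{The LQ-Problem with Average Value-at-Risk}

Let $c(x,a)=|x|^2+|a|^2$ and
$\rho(Z)=\avr_\alpha(Z)=(1-\alpha)^{-1}\int_\alpha^1\VaR_\beta(Z)\,d\beta$, where
$0<\alpha<1$. With $z=\Phi^{-1}(\alpha)$, we have
$\rho(e^{t\zeta})=e^{t^2/2}\Phi(t-z)/(1-\alpha)$. So $\lambda$ and $q$ are given by
\[
\gamma\,e^{\lambda^2/2-C\lambda}\,\Phi(\lambda-z)=1-\alpha,\qquad
q=1+\frac1\lambda\Big(\frac{\Phi'(\lambda-z)}{\Phi(\lambda-z)}-C\Big).
\]
Since $v_\mu\ge V^*\ge T^20\ge|x|^2+\gamma d$, each solution lies between two
fixed multiples of $1+|x|^2+g_\mu(x)$.

For $d=1$ this is the regulator of \cite{U} with Gaussian disturbances. Every
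solution has finite limits
$m_\pm=\lim_{x\to\pm\infty}e^{-\lambda|x|}v(x)$, and each pair
$(m_-,m_+)\in[0,\infty)^2$ occurs exactly once.

For $d\ge2$, the exponent $q$ appears in the critical growth $\Gamma$. The ratio
$\Phi'/\Phi$ is decreasing and equals $\avr_\alpha(\zeta)$ at $-z$. Hence $q<1$ if
$C\ge\avr_\alpha(\zeta)$, whereas $q>1$ if $C=0$. If $C<\avr_\alpha(\zeta)$, then
$\lambda\to0$ and $q\to\infty$ as $\gamma\uparrow1$.

\subsection{The Mean-Deviation Risk Measure}

Let $\rho(Z)=\E Z+\kappa\,\E|Z-\E Z|$ with $0\le\kappa\le1/2$, the risk measure of
the investment example in \cite{U}. Then $\rho(e^{t\zeta})=e^{t^2/2}\Psi(t)$,
where $\Psi(t)=1+2\kappa(2\Phi(t/2)-1)$. Therefore
\[
\gamma\,e^{\lambda^2/2-C\lambda}\,\Psi(\lambda)=1,\qquad
q=1+\frac1\lambda\Big(\frac{2\kappa\,\Phi'(\lambda/2)}{\Psi(\lambda)}-C\Big).
\]
The choice $\kappa=0$ is the risk neutral problem, for which
\[
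\lambda=C+\sqrt{C^2+2\log(1/\gamma)},\qquad q=1-C/\lambda\in(1/2,1].
\]
So the control alone already changes the exponent of superposition. For
$\kappa=C=0$ we recover the value $q=1$ of Choquet and Deny.

\end{document}
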